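\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gamma integrals for graphical Gaussian models on an arbitrary graph with permutation symmetries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normalizing constant of the Diaconis--Ylvisaker prior for a centered Gaussian vector which is Markov with respect to a graph and invariant under a permutation group. A product formula for this constant is known for homogeneous and, more generally, decomposable graphs. We extend it to all graphs, up to a factor $\rho$ with $|\log\rho|\le Ck^2/(\alpha+k+1)$. Here $\alpha\ge0$ is the exponent of the determinant, $k$ is the number of orbits of edges added to make the graph decomposable, and $C$ is an absolute constant. The bound depends neither on the dimension nor on the scale matrix, its order is attained for all $k$ and $\alpha$, and the case $k=0$ is the known identity. The result also covers arbitrary colorings. We illustrate it on the four-cycle with a reflection symmetry.
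\end{abstract}

\noindent\textbf{Keywords:} colored graphical models; non-decomposable graphs; permutation symmetry; Diaconis--Ylvisaker conjugate prior; saddlepoint approximation

\section{Introduction}

A simple undirected graph $\G$ on $\{1,\dots,p\}$ defines the family of laws $\mathrm N(0,\Sigma)$ whose precision matrix $\Sigma^{-1}$ vanishes at every pair of distinct non-adjacent vertices. If the law is also required to be invariant under a subgroup $\Gamma\subset\mathrm{Aut}(\G)$, one obtains an RCOP model of H{\o}jsgaard and Lauritzen \cite{HL}. Bayesian comparison of such models requires the normalizing constant of the conjugate prior, which is a gamma-type integral over the cone of precision matrices.

Graczyk, Ishi and Ko{\l}odziejek \cite{GIK} evaluated this integral for homogeneous graphs; see \eqref{eq:GIK} below. Chojecki, Graczyk, Ishi and Ko{\l}odziejek \cite{CGIK} recently obtained a product formula for their Block-Cholesky spaces, which include all RCOP models on decomposable graphs. All the colored graphs in their class are decomposable.

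For non-decomposable graphs, the literature deals mostly with the trivial group. Roverato \cite{Ro} conjectured that a formula equivalent to \eqref{eq:GIK} holds for every graph, and Wong, Moffa and Kuipers \cite{WMK2} disproved this. There are exact expressions as nested series \cite{ULR} and as Fourier integrals over the edges added in a chordal completion \cite{WMK1}. There are also an approximation of ratios of prior constants \cite{MML} and the Laplace approximation, whose error analysis involves the total number of parameters \cite{LM}.

In this paper we give a formula for every graph and every group, with an error governed by the number $k$ of constraints which separate the model from a decomposable one. We determine the worst-case order of this error over the whole range of parameters. We also show that the uncorrected formula \eqref{eq:GIK} can be wrong by a factor exponential in $p$, already for $k=1$.

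Our starting point is the Fourier representation of \cite{WMK1}, to which we apply the saddlepoint method of Daniels \cite{Da}. For means of $n$ independent vectors in $\R^k$, the accuracy of that method in growing dimension was studied by Tang and Reid \cite{TR} and by Katsevich \cite{Ka}, who obtained the rate $k^2/n$ under analytic assumptions on the summands. Our problem is not presented as a sample mean, and two further ingredients are needed. The first is an integral representation along lines (Lemma \ref{lem:line}), which removes all dependence on the dimension and on the scale matrix. The second is a lower bound (Lemma \ref{lem:mid}) which stays valid when $k^2/\alpha$ is large.

\section{Main results}

We use the notation of \cite{GIK}. Let $\Z\subset\Sym(p,\R)$ be a linear space such that $\Pc_\Z:=\Z\cap\Sym^+(p,\R)$ is non-empty. Orthogonal projections $\pi_\Z$, Lebesgue measures, Hessians and the open dual cone $\Pc_\Z^*\subset\Z$ all refer to the inner product $\ip xy:=\tr xy$. For $y\in\Pc_\Z^*$, the function $\log\det x-\ip xy$ has a unique maximizer $\psi_\Z(y)$ in $\Pc_\Z$, characterized by $\pi_\Z(\psi_\Z(y)^{-1})=y$. Put
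$$\delta_\Z(y):=(\det\psi_\Z(y))^{-1},\qquad
\varphi_\Z(y):=\bigl(\det\mathrm{Hess}(-\log\delta_\Z)(y)\bigr)^{1/2}.$$
Since $\ip{\psi_\Z(y)}y=p$, we have
\begin{equation}\label{eq:leg}
-\log\delta_\Z(y)=p+\max_{x\in\Pc_\Z}\bigl(\log\det x-\ip xy\bigr).
\end{equation}
For $\alpha\ge0$, put
$$I_\Z(\alpha,y):=\int_{\Pc_\Z}e^{-\ip xy}(\det x)^\alpha\,dx,\qquad
\gamma_\Z(\alpha):=I_\Z(\alpha,\pi_\Z(I_p)).$$
Let $\Z_\G^\Gamma$ be the space of $\Gamma$-invariant symmetric matrices with the zeros prescribed by $\G$. The main theorem of \cite{GIK} states that
\begin{equation}\label{eq:GIK}
I_\Z(\alpha,y)=\gamma_\Z(\alpha)\,\varphi_\Z(y)\,\delta_\Z(y)^{-\alpha}
\end{equation}
when $\Z=\Z_\G^\Gamma$ and $\G$ is homogeneous.

By a \emph{cover} of $\Z$ we mean a space $\Lc=\Z_{\G'}^\Gamma$ containing $\Z$, where $\G'$ is decomposable and $\Gamma\subset\mathrm{Aut}(\G')$. Every $\Z$ has a cover, for instance $\Sym(p,\R)$. Let $W$ be the orthogonal complement of $\Z$ in $\Lc$, and let $k:=\dim W$. If $\Z=\Z_\G^\Gamma$, then $k$ is the number of $\Gamma$-orbits of edges of $\G'$ which are not in $\G$.

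On $\Pc_\Lc^*$ consider the function
$$F(\eta):=\log\bigl(\gamma_\Lc(\alpha)\,\varphi_\Lc(\eta)\,\delta_\Lc(\eta)^{-\alpha}\bigr),$$
which is given explicitly in Lemma \ref{lem:chol}. For $y\in\Pc_\Z^*$, its restriction to the $k$-dimensional fibre $(y+W)\cap\Pc_\Lc^*$ is strictly convex and has a unique minimizer $\hat y$ (Lemma \ref{lem:dens}). Let $H\colon W\to W$ be the Hessian of this restriction at $\hat y$. For $k=0$ we have $\hat y=y$, and the determinant on $W$ is read as $1$.

\begin{Theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\Z$, every cover $\Lc$ of $\Z$, every $y\in\Pc_\Z^*$ and every $\alpha\ge0$, one has
\begin{equation}\label{eq:main}
\int_{\Pc_\Z}e^{-\ip xy}(\det x)^\alpha\,dx
=\rho\,\frac{\gamma_\Lc(\alpha)\,\varphi_\Lc(\hat y)\,\delta_\Lc(\hat y)^{-\alpha}}{\sqrt{\det(2\pi H)}}
\end{equation}
with
$$|\log\rho|\le\frac{Ck^2}{\alpha+k+1}.$$
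Moreover, if $\alpha+1\ge(k+4)^2$, then $|\rho-1|\le\dfrac{3k(k+4)}{2(\alpha+1)}$.
\end{Theorem}

For $k=0$ we get $\rho=1$, which is \eqref{eq:GIK} together with its known extension to decomposable graphs. The new content is the case $k\ge1$, where no assumption is made on $p$, on $\dim\Z$, on the vertex degrees, or on the distance from $y$ to the boundary. The next result shows that the order of the bound is optimal, and that \eqref{eq:GIK} itself admits no bound of this kind.

\begin{Theorem}\label{thm:sharp}
Let $\Gamma$ be trivial and $\alpha\ge0$.

{\rm(i)} For every $k\ge1$ there are a graph which needs at least $k$ new edges to become decomposable, and a cover with exactly $k$ new edges, such that at $y=I_p$
$$\log\rho\ge\frac{k^2}{10(\alpha+k+1)}.$$

{\rm(ii)} Let $p\ge4$ and let $\Z$ be the space of the complete bipartite graph $K_{2,p-2}$, which has a cover with $k=1$. There is $y\in\Pc_\Z^*$ such that, with an absolute constant $C'$,
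$$\frac{I_\Z(\alpha,y)}{\gamma_\Z(\alpha)\varphi_\Z(y)\delta_\Z(y)^{-\alpha}}\le C'\exp\Bigl(-\frac{(p-3)^2}{90(\alpha+p)}\Bigr).$$
\end{Theorem}

In Bayesian model selection with hyperparameters $\delta>2$ and $D\in\Sym^+(p,\R)$, the posterior constant for a sample $Z_1,\dots,Z_n$ is $I_\Z(\alpha,y)$ with $\alpha=(\delta+n-2)/2$ and $y=\pi_\Z(D+\sum_iZ_iZ_i^\top)/2$. Theorem \ref{thm:main} gives its logarithm with error $O(k^2/(n+k))$, for all data and also when $p\gg n$. The cost is one convex minimization in $k$ variables. For the prior constant the general guarantee is only $O(k)$. Theorem \ref{thm:chol} below improves this in the presence of large orbits or large cliques.

\section{Cholesky decomposition of the covering cone}

We call $\Lc\subset\Sym(p,\R)$ a \emph{Cholesky space} if there are non-zero orthogonal projections $c_1,\dots,c_r$ with sum $I_p$, and linear spaces $B_j\subset e_j\mathrm{Mat}(p,\R)c_j$, where $e_j:=I_p-c_1-\dots-c_j$, such that

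\smallskip
(C1) $\Lc=\bigoplus_{j=1}^r\bigl(\R c_j\oplus\{b+b^\top;\ b\in B_j\}\bigr)$,

(C2) $bb^\top\in\Lc$ for all $b\in B_j$ and all $j$.

\smallskip\noindent
This is a version of the Block-Cholesky spaces of \cite{CGIK}. Lemmas \ref{lem:chol} and \ref{lem:rcop} are essentially contained in that paper, and we prove them in the form needed here.

Put $n_j:=\operatorname{rank}c_j$, $q_j:=\dim B_j$, $U_j:=\R c_j\oplus B_j$ and
$$a_j:=n_j\alpha+q_j/2+1.$$
For $\eta\in\Lc$, let $Q_j(\eta)$ be the quadratic form $T\mapsto\ip{TT^\top}{\eta}$ on $U_j$. Fix a basis of $B_j$ which is orthonormal for $\tr b^\top b'$, and let $h_j(\eta)$ be the determinant of $Q_j(\eta)|_{B_j}$ in this basis. If $Q_j(\eta)$ is positive definite, let $d_j(\eta)$ be its minimum on $c_j+B_j$. Then $d_jh_j$ is the determinant of $Q_j$ in the basis of $U_j$ obtained by adjoining $c_j$.

\begin{Lemma}\label{lem:chol}
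{\rm(i)} For $0\le j\le r$, each positive semidefinite element of $e_j\Lc e_j$ is of the form $\sum_{l>j}T_lT_l^\top$ with $T_l\in U_l$. Hence $\eta\in\Pc_\Lc^*$ if and only if all $Q_j(\eta)$ are positive definite.

{\rm(ii)} Formula \eqref{eq:GIK} holds for $\Lc$, with
$$\gamma_\Lc(\alpha)=\prod_j(2\pi)^{q_j/2}n_j^{1/2-a_j}\Gamma(a_j),$$
$$\delta_\Lc=\prod_j(d_j/n_j)^{n_j},\qquad
\varphi_\Lc=\prod_j(d_j/n_j)^{-q_j/2-1}h_j^{-1/2}.$$
\end{Lemma}

\begin{proof}
By (C1) and (C2), we have $TT^\top\in\Lc$ for $T\in U_j$, and the successive Schur complements of $x\in\Pc_\Lc$ stay in $\Lc$. Thus
$$x=\sum_js_j(c_j+b_j)(c_j+b_j)^\top,\qquad s_j>0,\ b_j\in B_j,$$
is a bijective parametrization of $\Pc_\Lc$, and $\det x=\prod_js_j^{n_j}$. The same applies to $e_j\Lc e_j$. To obtain (i), decompose $x+\varepsilon e_j$ and let $\varepsilon\to0$ along a subsequence. The matrices $T_l=\sqrt{s_l}(c_l+b_l)$ stay bounded because the trace does.

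The change of variables is triangular, and $dx=\prod_jn_j^{1/2}2^{q_j/2}s_j^{q_j}\,ds_j\,db_j$. Integrating first in $b_j$ and then in $s_j$, we find
\begin{equation}\label{eq:prod}
I_\Lc(\alpha,\eta)=\prod_jn_j^{1/2}(2\pi)^{q_j/2}\Gamma(a_j)\,d_j(\eta)^{-a_j}h_j(\eta)^{-1/2}.
\end{equation}
The function $\ip x\eta-\log\det x$ is minimal when $b_j$ realizes $d_j$ and $s_j=n_j/d_j$. This gives $\delta_\Lc$. At that point its Hessian in the variables $(s_j,b_j)$ has determinant $\prod_jn_js_j^{-2}(2s_j)^{q_j}h_j$. Dividing by the squared Jacobian, we see that its Hessian in $x$ has determinant $\prod_js_j^{-q_j-2}h_j$. By the Legendre duality \eqref{eq:leg}, this equals $\varphi_\Lc^{-2}$. Now (ii) follows from \eqref{eq:prod}, since $d_j(I_p)=n_j$ and $h_j(I_p)=1$.
\end{proof}

\begin{Lemma}\label{lem:rcop}
If $\G'$ is decomposable and $\Gamma\subset\mathrm{Aut}(\G')$, then $\Z_{\G'}^\Gamma$ is a Cholesky space.
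\end{Lemma}

\begin{proof}
Let $\Mc$ be the space of all $\Gamma$-invariant matrices, symmetric or not, with the zeros prescribed by $\G'$. The graph has a vertex whose neighbours are pairwise adjacent \cite{Di}. All vertices of its orbit $O$ share this property. Hence the coordinate projection $c$ onto $\R^O$ satisfies $\Mc c\Mc\subset\Mc$, and $c\Mc c$ is an algebra.

Write $c=c_1+\dots+c_m$ as a sum of non-zero, mutually orthogonal, symmetric projections in $c\Mc c$, with $m$ maximal. Every symmetric element of $c_j\Mc c_j$ is a multiple of $c_j$, since otherwise its spectral projections would split $c_j$. For $j\le m$ put $B_j:=e_j\Mc c_j\subset\Mc$. Then $bb^\top=bcb^\top\in\Mc$ for $b\in B_j$. Every $x\in\Z_{\G'}^\Gamma$ decomposes as
$$x=\sum_{j\le m}(c_jxc_j+e_jxc_j+c_jxe_j)+e_mxe_m.$$
The last term ranges over the RCOP space of the decomposable graph $\G'\setminus O$, so we conclude by induction on $p$.
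\end{proof}

From now on $\Lc$ is any Cholesky space containing $\Z$, and $W$, $F$, $\hat y$, $H$, $\rho$ are defined as in Section 2. Lemma \ref{lem:chol} settles the case $k=0$, so we assume $k\ge1$. Call an index $j$ \emph{active} if $TT^\top\notin\Z$ for some $T\in U_j$. If $j$ is not active, then $Q_j(t)=0$ for all $t\in W$.

\begin{Theorem}\label{thm:chol}
Let $\alpha\ge0$ and $y\in\Pc_\Z^*$. Suppose that $1\le\beta\le a_j$ for every active $j$. Then $|\log\rho|\le Ck^2/(\beta+k)$ with an absolute constant $C$. If $\beta\ge(k+4)^2$, then $|\rho-1|\le3k(k+4)/(2\beta)$.
\end{Theorem}

Since $\beta=\alpha+1$ is always admissible, Lemma \ref{lem:rcop} and Theorem \ref{thm:chol} imply Theorem \ref{thm:main}. We begin the proof of Theorem \ref{thm:chol} by giving a probabilistic meaning to $\rho$.

\begin{Lemma}\label{lem:dens}
The minimizer $\hat y$ exists and is unique. Identify $W$ with $\R^k$. There is a random vector $Y$ in $\R^k$, with mean $0$, covariance $I_k$ and a log-concave density $f$, such that $f$ is positive and continuous near $0$, $\rho=(2\pi)^{k/2}f(0)$, and
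$$\Lambda(\theta):=\log\E e^{\theta\cdot Y}=F(\hat y+H^{-1/2}\theta)-F(\hat y)$$
whenever $\hat y+H^{-1/2}\theta\in\Pc_\Lc^*$.
\end{Lemma}

\begin{proof}
The fibre contains $\pi_\Lc(\psi_\Z(y)^{-1})$. It is bounded, because $\ip{x_0}{\cdot}$ is constant on it for $x_0\in\Pc_\Z\subset\Pc_\Lc$. By Lemma \ref{lem:chol}, $F=\log I_\Lc(\alpha,\cdot)$, so $F$ has a positive definite Hessian.

At a boundary point $\eta$ of the fibre, there is a non-zero positive semidefinite $u\in\Lc$ with $\ip u\eta=0$. The integrand of $I_\Lc(\alpha,\eta)$ does not decrease in the direction $u$, so the integral diverges. By Fatou's lemma $F$ tends to $+\infty$ at the boundary. This proves the first assertion.

Let $X$ have density $e^{-F(\hat y)-\ip x{\hat y}}(\det x)^\alpha$ on $\Pc_\Lc$, and put $Y:=-H^{-1/2}\pi_W(X)$. The formula for $\Lambda$ is immediate, and it gives the mean and the covariance. The density of $\pi_W(X)$ at $w$ is the integral of the density of $X$ over $w+\Z$. It is log-concave by Pr\'ekopa's theorem on marginals \cite{Pr}. It is positive on the open set $\pi_W(\Pc_\Lc)\ni0$, hence continuous there. Its value at $0$ is $e^{-F(\hat y)}I_\Z(\alpha,y)$, which gives the formula for $\rho$.
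\end{proof}

The next lemma is the source of the uniformity in our results.

\begin{Lemma}\label{lem:line}
For each unit vector $\theta\in\R^k$ there are $L\in(0,\beta^{-1/2}]$ and a probability measure $\mu$ on $[-L,L]$ such that
\begin{equation}\label{eq:line}
\Lambda(z\theta)=\frac{z^2}2\int\frac{\mu(d\lambda)}{1+\lambda z},\qquad -1/L<z<1/L,
\end{equation}
and $\mu(d\lambda)\ge2\beta|\lambda|\,d\lambda$ on at least one of the intervals $[-L,0]$ and $[0,L]$.
\end{Lemma}

\begin{proof}
Put $t:=H^{-1/2}\theta\in W$. Consider the eigenvalues of $Q_j(t)$ relative to the positive definite form $Q_j(\hat y)$, for all $j$. Let $\lambda_*$ be one of largest modulus, and put $L:=|\lambda_*|$. The matrices $TT^\top$ span $\Lc$, so $L>0$. By Lemma \ref{lem:chol}(i), $\hat y+zt\in\Pc_\Lc^*$ for $|z|<1/L$.

For $\lambda\ne0$, let $N_j(\lambda)$ be the negative index of the form $Q_j(\hat y-t/\lambda)$. It is the number of relative eigenvalues $\lambda'$ of $Q_j(t)$ with $\lambda'/\lambda>1$. Let $N_j'(\lambda)\le N_j(\lambda)$ be the negative index of the restriction of this form to $B_j$. Then
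$$\xi:=\sum_j\bigl(a_jN_j-(a_j-\tfrac12)N_j'\bigr)$$
is a sum of non-negative terms, and it vanishes outside $[-L,L]$. By \eqref{eq:prod},
$$F=\mathrm{const}-\sum_j\bigl(a_j\log(d_jh_j)-(a_j-\tfrac12)\log h_j\bigr).$$
We factor the determinants $d_jh_j$ and $h_j$ along the line $\hat y+zt$, and use $\log(1+\lambda'z)=\int_0^{\lambda'}z(1+\lambda z)^{-1}d\lambda$. This gives
$$\Lambda(z\theta)=-\int\frac{z\operatorname{sgn}(\lambda)\xi(\lambda)}{1+\lambda z}\,d\lambda
=-z\int\operatorname{sgn}(\lambda)\xi(\lambda)\,d\lambda+z^2\int\frac{|\lambda|\xi(\lambda)}{1+\lambda z}\,d\lambda.$$
As $\theta\cdot Y$ has mean $0$ and variance $1$, the linear term vanishes and $\mu(d\lambda):=2|\lambda|\xi(\lambda)\,d\lambda$ has mass $1$.

Now let $\lambda$ lie strictly between $0$ and $\lambda_*$, and let $j$ be the largest index with $N_j(\lambda)>0$. Then $Q_j(t)\neq0$, so $j$ is active. For $l>j$ the forms $Q_l(\hat y-t/\lambda)$ are positive semidefinite. If $b\in B_j$, then $bb^\top\in e_j\Lc e_j$ by (C2), so Lemma \ref{lem:chol}(i) gives $\ip{bb^\top}{\hat y-t/\lambda}\ge0$. Therefore $N_j'(\lambda)=0$ and $\xi(\lambda)\ge a_j\ge\beta$. This is the lower bound for $\mu$. Integrating it gives $\beta L^2\le1$.
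\end{proof}

\section{Estimates of the correction factor}

We first draw some consequences from Lemma \ref{lem:line}. By analytic continuation, \eqref{eq:line} defines a logarithm of $\E e^{z\theta\cdot Y}$ on the strip $|\operatorname{Re}z|<1/L$. In particular $\hat f(t):=\E e^{it\cdot Y}=e^{\Lambda(it)}$ for all $t\in\R^k$.

Write $t=\tau\theta$ with $\tau=|t|$. Split $\mu$ into the part $2\beta|\lambda|\,d\lambda$ and a remainder of mass $1-\beta L^2$. Then
$$\tau^2\ge\int\frac{\tau^2\mu(d\lambda)}{1+\lambda^2\tau^2}
\ge\beta\log(1+L^2\tau^2)+\frac{(1-\beta L^2)\tau^2}{1+L^2\tau^2}
\ge\beta\log\Bigl(1+\frac{\tau^2}\beta\Bigr),$$
the last step by concavity of the logarithm. The integral equals $-2\operatorname{Re}\Lambda(it)$, so
\begin{equation}\label{eq:mod}
e^{-|t|^2/2}\le|\hat f(t)|\le(1+|t|^2/\beta)^{-\beta/2}.
\end{equation}
For $m\ge1$, the same splitting gives
$$\int|\lambda|^m\mu(d\lambda)\le\frac{2\beta L^{m+2}}{m+2}+(1-\beta L^2)L^m\le\frac{2\beta^{-m/2}}{m+2},$$
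since the middle expression increases with $L$ on $[0,\beta^{-1/2}]$.

Let $\Lambda_j$ be the homogeneous term of degree $j$ in the Taylor series of $\Lambda$. For unit $\theta$ and $j\ge2$ we have $\Lambda_j(\theta)=\frac12\int(-\lambda)^{j-2}\mu(d\lambda)$. By Banach's theorem \cite{Ba}, the norm of a symmetric multilinear form on a Euclidean space is attained on the diagonal. So the $j$-linear form associated with $\Lambda_j$ satisfies
\begin{equation}\label{eq:cum}
\|\Lambda_j\|\le\beta^{1-j/2}/j.
\end{equation}
Finally, the phase $\vartheta(t):=\operatorname{Im}\Lambda(it)$ satisfies
\begin{equation}\label{eq:phase}
|\vartheta(t)+\Lambda_3(t)|\le\frac{\tau^4}2\int\lambda^2\frac{|\lambda\tau|}{1+\lambda^2\tau^2}\,\mu(d\lambda)\le\frac{|t|^4}{8\beta}.
\end{equation}

For $\beta>k$ put
$$M(\beta):=(2\pi)^{-k/2}\int_{\R^k}\Bigl(1+\frac{|t|^2}\beta\Bigr)^{-\beta/2}dt
=\Bigl(\frac\beta2\Bigr)^{k/2}\frac{\Gamma((\beta-k)/2)}{\Gamma(\beta/2)}.$$
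Its logarithm is the integral of $\log(\beta/2)-\Gamma'(x)/\Gamma(x)$ over $[(\beta-k)/2,\beta/2]$. Using $\log x-1/x\le\Gamma'(x)/\Gamma(x)\le\log x$ and $1-1/u\le\log u\le u-1$, we get
\begin{equation}\label{eq:M}
\frac{k^2}{4\beta}\le\log M(\beta)\le\frac{k(k+4)}{4(\beta-k)}.
\end{equation}

\begin{Lemma}\label{lem:small}
If $\beta>k$, then $\rho\le M(\beta)$. If $\beta\ge(k+4)^2$, then $|\rho-1|\le3k(k+4)/(2\beta)$.
\end{Lemma}

\begin{proof}
For $\beta>k$, the function $\hat f$ is integrable by \eqref{eq:mod}. Hence
\begin{equation}\label{eq:inv}
\rho=(2\pi)^{-k/2}\int_{\R^k}\hat f(t)\,dt\le M(\beta).
\end{equation}
Let $\beta\ge(k+4)^2$. By \eqref{eq:M}, $M(\beta)\le e^{1/4}$ and $\rho-1\le2\log M(\beta)\le k(k+4)/\beta$.

For the lower bound, note that on the unit sphere \eqref{eq:cum} and Euler's identity give
$$9\Lambda_3^2+|\nabla_S\Lambda_3|^2=|\nabla\Lambda_3|^2\le1/\beta,$$
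where $\nabla_S$ is the spherical gradient. The function $\Lambda_3$ is odd, and for $k\ge2$ the spectral gap of the sphere is $k-1$. So the spherical mean of $\Lambda_3^2$ is at most $1/((k+8)\beta)$. This also holds for $k=1$.

By \eqref{eq:phase}, $\cos\vartheta\ge1-\vartheta^2/2\ge1-\Lambda_3^2-|t|^8/(64\beta^2)$. Together with \eqref{eq:mod} and \eqref{eq:inv}, this gives
$$1-\rho\le\frac{M_3}{(k+8)\beta}+\frac{M_4}{64\beta^2},$$
where
$$M_m:=(2\pi)^{-k/2}\int|t|^{2m}\Bigl(1+\frac{|t|^2}\beta\Bigr)^{-\beta/2}dt
=M(\beta)\prod_{l=1}^m\frac{k+2l-2}{1-(k+2l)/\beta}.$$
We have $\prod_{l=1}^3(1-(k+2l)/\beta)\ge1-3(k+4)/\beta\ge(k+1)/(k+4)$, and $(k+2)(k+6)\le2(\beta-k-8)$. Therefore
$$1-\rho\le\frac{k(k+4)}\beta\,e^{1/4}\,\frac{k+4}{k+1}\Bigl(\frac{k+2}{k+8}+\frac1{32}\Bigr)
\le\frac{k(k+4)}\beta\,e^{1/4}\Bigl(1+\frac5{64}\Bigr),$$
and the last constant is less than $3/2$.
\end{proof}

When $k^2/\beta$ is large, the phase $\vartheta$ may be large on the main part of the integral \eqref{eq:inv}, and the preceding argument gives no lower bound. We then use complex analysis together with log-concavity.

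\begin{Lemma}\label{lem:mid}
Put $\sigma:=\sqrt{k/\beta}$. There are absolute constants $\sigma_0\in(0,1/2)$ and $C$ such that $\rho\ge e^{-Ck\sigma^2}$ whenever $\sigma\le\sigma_0$ and $k\sigma^2\ge1/25$.
\end{Lemma}

\begin{proof}
In this proof $C$ and the constants in $O(\cdot)$ are absolute, and $\sigma_0$ is taken small enough. Then $k\ge1/(25\sigma_0^2)$ is large. We may assume $\rho\le1$.

On $\mathbb C^k$, the bound \eqref{eq:cum} holds with an extra factor $2^{j/2}$. Hence $R:=\sum_{j\ge3}\Lambda_j$ is holomorphic on $|z|<\sqrt{\beta/2}$, and
$$\Psi(w):=(2\pi)^{-k/2}\int_{g\in\R^k,\ |g|<4\sqrt k}e^{-|g|^2/2+R(wg)}\,dg$$
is holomorphic near the disc $|w|\le5$. We shall bound $\Psi$ from above on this disc, deduce a lower bound at some point near $w=i$, and compare the value there with $\rho$.

\emph{Step 1: an upper bound.} Put $u:=\nabla\Lambda_3/3$, so that $g\cdot u(g)=\Lambda_3(g)$. The divergence of $u$ is linear, say $\operatorname{div}u(g)=u_0\cdot g$. By \eqref{eq:cum}, for $|g|\le4\sqrt k$ we have $|u|,|u_0|\le C\sigma\sqrt k$ and $\|Du\|\le C\sigma$. Fix a smooth function $\chi$ equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$, and put
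$$v(g):=\chi(|g|/\sqrt k)\,(u(g)+u_0).$$
Then $|v|\le C\sigma\sqrt k$ and $\|Dv\|\le C\sigma$.

Fix $w$ and write $z=g+\zeta v(g)$. For small real $\zeta$, a change of variables gives
$$\Psi(w)=(2\pi)^{-k/2}\int_{|g|<4\sqrt k}e^{-z\cdot z/2+R(wz)}\det(I_k+\zeta Dv)\,dg.$$
Here the dot product is bilinear. The right side is holomorphic for $|\zeta|<126$, so the identity holds for $\zeta=w^3$. With this choice, on the ball $|g|\le2\sqrt k$ we have
\begin{align*}
-z\cdot z/2&=-|g|^2/2-w^3(\Lambda_3(g)+u_0\cdot g)-w^6|v|^2/2,\\
R(wz)&=w^3\Lambda_3(g)+3w^6u\cdot v+w^4\Lambda_4(g)+O(k\sigma^3),\\
\log\det(I_k+\zeta Dv)&=w^3u_0\cdot g-w^6\tr\bigl((Du)^2\bigr)/2+O(k\sigma^3).
\end{align*}
The terms in $w^3$ cancel, and the sum of the three lines is
$$-|g|^2/2+w^4\Lambda_4(g)+w^6A(g)+O(k\sigma^3),$$
where $A:=3u\cdot v-|v|^2/2-\tr((Du)^2)/2$.

By \eqref{eq:cum}, on this ball $\Lambda_4$ and $A$ are bounded by $Ck\sigma^2$ and have Lipschitz constants at most $C\sigma^2\sqrt k$. Extend them to $\R^k$ by composing with the nearest-point projection onto the ball. Let $m_4,m_6=O(k\sigma^2)$ be the standard Gaussian means of the extensions, and put $P(w):=m_4w^4+m_6w^6$.

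For a standard Gaussian vector $g$ and a real Lipschitz function $\phi$, one has $\log\E e^{\phi(g)}\le\E\phi(g)+\mathrm{Lip}(\phi)^2/2$ \cite[Theorem 5.5]{BLM}. So the ball $|g|\le2\sqrt k$ contributes at most $e^{\operatorname{Re}P(w)+Ck\sigma^3}$ to $|\Psi(w)|$. On the remaining shell the integrand has modulus at most $e^{-|g|^2/2+Ck\sigma}$, and the shell has Gaussian measure at most $e^{-k/2}$. Thus $\Phi:=e^{-P}\Psi$ satisfies
$$|\Phi(w)|\le e^{Ck\sigma^3}+e^{-k/4}\quad(|w|\le5),\qquad\Phi(0)\ge1-e^{-k/2}.$$
Since $k\sigma^3\ge1/(125\sqrt k)\ge e^{-k/4}$, we obtain, with $\varepsilon:=Ck\sigma^3$,
$$\log|\Phi(w)|\le\varepsilon\quad(|w|\le5),\qquad\log\Phi(0)\ge-\varepsilon.$$

\emph{Step 2: a point near $i$.} We use the classical two-constants argument. Let $S$ be the segment $i[1-2\sigma^2,1]$, let $w_0$ be its midpoint, and put $m:=\max_S\log|\Phi|\le\varepsilon$. Define $G(w):=\log|\omega|$ by
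$$\omega+\omega^{-1}=\frac{2(w-w_0)}{i\sigma^2},\qquad|\omega|\ge1.$$
The function $G$ is continuous, vanishes on $S$ and is harmonic off $S$. On the circle $|w-w_0|=4$ it is at least $G_0:=\log(4/\sigma^2)$, while $G(0)\le G_0-\log2$. By the maximum principle, $\log|\Phi|\le m+(\varepsilon-m)G/G_0$ inside this circle. At $w=0$ this gives
$$\varepsilon-m\le2\varepsilon G_0/\log2\le Ck\sigma^3\log(1/\sigma)\le Ck\sigma^2.$$
As $P=O(k\sigma^2)$, there is $\tau\in[1-2\sigma^2,1]$ with
\begin{equation}\label{eq:low}
|\Psi(i\tau)|\ge e^{-Ck\sigma^2}.
\end{equation}

\emph{Step 3: the slope of $\log f$.} By log-concavity, there is $\ell\in\R^k$ with $f(x)\le f(0)e^{\ell\cdot x}$ for all $x$. We claim that $|\ell|\le C\sqrt k$.

If $\ell\ne0$, put $\theta:=-\sqrt k\,\ell/|\ell|$ and $f_\theta(x):=e^{\theta\cdot x-\Lambda(\theta)}f(x)$. By \eqref{eq:cum}, the mean $\nabla\Lambda(\theta)$ of $f_\theta$ satisfies $k/2\le\theta\cdot\nabla\Lambda(\theta)\le2k$, and its covariance is at most $2I_k$. Also $\Lambda(\theta)\ge0$ and $f(0)\le1$. Since the normal law maximizes entropy for a given covariance,
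$$-\frac k2\log(4\pi e)\le\int f_\theta\log f_\theta\le(\theta+\ell)\cdot\nabla\Lambda(\theta)\le2k-\frac{|\ell|\sqrt k}2.$$
This proves the claim.

\emph{Step 4: comparison with $\rho$.} Put $s:=\tau^{-2}-1=O(\sigma^2)$. The substitution $t=\tau g$ gives
$$\tau^k\Psi(i\tau)=(2\pi)^{-k/2}\int_{|t|<4\tau\sqrt k}\hat f(t)e^{-s|t|^2/2}\,dt.$$
If we integrate over all of $\R^k$ instead, Fourier inversion turns the right side into
$$(2\pi)^{k/2}\,\E f(\sqrt s\,g)\le\rho\,e^{s|\ell|^2/2}\le\rho\,e^{Ck\sigma^2}.$$
The added region lies in $|t|\ge3\sqrt k$. By \eqref{eq:mod} and \eqref{eq:M}, its contribution has modulus at most
$$(1+9\sigma^2)^{-\beta/4}\,2^{k/2}M(\beta/2)\le e^{-k}.$$
From \eqref{eq:low} we conclude that $e^{-Ck\sigma^2}\le\rho\,e^{Ck\sigma^2}+e^{-k}$. For small $\sigma_0$, the last term is at most half of the left side. The lemma follows, because $\log2\le25k\sigma^2$.
\end{proof}

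\begin{proof}[Proof of Theorem \ref{thm:chol}]
The explicit bound is in Lemma \ref{lem:small}. For the general bound, suppose first that $\sigma\le\sigma_0$. Then $\log\rho\le Ck^2/\beta$ by Lemma \ref{lem:small} and \eqref{eq:M}. The inequality $\log\rho\ge-Ck^2/\beta$ follows from Lemma \ref{lem:mid} if $k^2/\beta\ge1/25$. Otherwise $\beta\ge(k+4)^2$, and it follows from $|\rho-1|\le15k^2/(2\beta)\le3/10$. Since $\beta+k\le2\beta$, this case is complete.

If $\sigma>\sigma_0$, it suffices to show that $|\log\rho|\le Ck$. Jensen's inequality and the maximum entropy property give the standard bound
$$\log f(0)\ge\E\log f(Y)\ge-\tfrac k2\log(2\pi e),$$
that is, $\rho\ge e^{-k/2}$. For the upper bound we use the solution of the slicing problem by Klartag and Lehec \cite{KL}, in its equivalent functional form (see \cite[Chapter 2]{BGVV}). It says that every log-concave density on $\R^k$ with mean $0$ and covariance $I_k$ is bounded by $C_0^k$, where $C_0$ is an absolute constant.
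\end{proof}

\section{Toy examples}

We shall need to express $\delta_\Z$ and $\varphi_\Z$ through the cover. By \eqref{eq:leg}, $\delta_\Lc\le\delta_\Z(y)$ on the fibre over $y$, with equality at $y^\circ:=\pi_\Lc(\psi_\Z(y)^{-1})$. So $-\log\delta_\Z$ is a partial minimum of $-\log\delta_\Lc$, and its Hessian is a Schur complement. If $H^\circ$ is the Hessian of $-\log\delta_\Lc$ along the fibre at $y^\circ$, we obtain
\begin{equation}\label{eq:schur}
\delta_\Z(y)=\delta_\Lc(y^\circ),\qquad\varphi_\Z(y)=\varphi_\Lc(y^\circ)(\det H^\circ)^{-1/2}.
\end{equation}
The first two examples prove Theorem \ref{thm:sharp}. In them $\Gamma$ is trivial, and the $c_j$ are coordinate projections of rank one.

\medskip\noindent
(i) Take a vertex $o$, a clique $V_1$ of $k$ vertices, and a set $V_2$ of $k+1$ pairwise non-adjacent vertices. Join every vertex of $V_2$ to $o$ and to all of $V_1$. A decomposable supergraph must contain either all edges between $o$ and $V_1$, or all edges inside $V_2$, since otherwise it has a chordless four-cycle. So at least $k$ new edges are needed.

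Add the $k$ edges between $o$ and $V_1$, and order the vertices as $V_2,o,V_1$. Let $t\in\R^k$ be the corresponding entries of a point in the fibre over $I_p$. By \eqref{eq:prod},
$$F=\mathrm{const}-b\log(1-|t|^2),\qquad b:=\Bigl(\alpha+\frac k2+1\Bigr)+\frac{k+1}2=\alpha+k+\frac32.$$
Hence $\hat y=I_p$ and $\hat f(t)=(1+|t|^2/(2b))^{-b}$, so that $\rho=M(2b)$. By \eqref{eq:M}, $\log\rho\ge k^2/(8b)\ge k^2/(10(\alpha+k+1))$. This is Theorem \ref{thm:sharp}(i).

\medskip\noindent
(ii) Let the vertices $1$ and $2$ be joined to each of $3,\dots,p$, and put $m:=p-3$. Add the edge $\{1,2\}$, and order the vertices as $3,\dots,p,1,2$. Let $y$ have unit diagonal, $y_{13}=y_{23}=1/\sqrt2$, and zeros at all other positions above the diagonal. The fibre is parametrized by the $(1,2)$ entry $t\in(0,1)$, and on it
$$\delta_\Lc=t(1-t),\qquad F(t)=\log\gamma_\Lc(\alpha)-(\alpha+2)\log\bigl(t(1-t)\bigr)-\frac m2\log(1-t^2).$$
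A unit vector of $W$ has $(1,2)$ entry $1/\sqrt2$. So $y^\circ$ corresponds to $t=1/2$ and $H^\circ=4$, and \eqref{eq:schur} gives
$$\varphi_\Z(y)\delta_\Z(y)^{-\alpha}=\frac{e^{F(1/2)}}{2\gamma_\Lc(\alpha)}.$$
On the fibre over $I_p$, the function to be minimized is $\log\gamma_\Lc(\alpha)-H_0\log(1-t^2)$, where $H_0:=\alpha+2+m/2$. Its Hessian at the minimum is $H_0$. On the fibre over $y$ we have $F''/2\ge H_0$ everywhere, so $H\ge H_0$. Applying Theorem \ref{thm:main} with $k=1$ at both $y$ and $I_p$, we get
$$\frac{I_\Z(\alpha,y)}{\gamma_\Z(\alpha)\varphi_\Z(y)\delta_\Z(y)^{-\alpha}}\le C'\exp\bigl(\min F-F(1/2)\bigr).$$
Now $F'(1/2)=2m/3$, and $F''\le20(\alpha+p)$ on $[1/4,1/2]$. Taking $t=1/2-m/(30(\alpha+p))$ gives $\min F-F(1/2)\le-m^2/(90(\alpha+p))$. This is Theorem \ref{thm:sharp}(ii).

\medskip\noindent
(iii) Let $\G$ consist of $m$ four-cycles with one common vertex, and let $\Gamma\simeq\mathfrak S_m$ permute the copies. Joining the common vertex to the $m$ opposite vertices gives a homogeneous graph, and $k=1$. Eliminate the two orbits of side vertices, then the orbit of opposite vertices, and then the common vertex. The pairs $(n_j,q_j)$ are $(m,2)$, $(m,2)$, $(m,1)$, $(1,0)$, and the last index is not active.

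Thus Theorem \ref{thm:chol} applies with $\beta=m\alpha+3/2$. For each fixed $\alpha>0$, we have $\rho\to1$ as $m\to\infty$, uniformly in $y$. In this family, formula \eqref{eq:main} is accurate for the prior constant as well.

\section{Numerical example}

Let $\G$ be the cycle $1\sim2\sim3\sim4\sim1$ and $\Gamma=\langle(1\,2)(3\,4)\rangle$. The two missing edges form one orbit, so the complete graph gives a cover with $k=1$. In the basis of symmetric and antisymmetric vectors, $\eta\in\Lc$ becomes $\eta_+\oplus\eta_-$, where
$$\eta_\pm=\begin{pmatrix}\eta_{11}\pm\eta_{12}&\eta_{14}\pm\eta_{13}\\ \eta_{14}\pm\eta_{13}&\eta_{44}\pm\eta_{34}\end{pmatrix}.$$
Hence $\delta_\Lc=\det\eta_+\det\eta_-$ and $\varphi_\Lc=\delta_\Lc^{-3/2}$, and we may take $\beta=\alpha+3/2$. Here $\hat y=y^\circ$ and $H=\beta H^\circ$. By \eqref{eq:schur}, formula \eqref{eq:main} becomes
$$I_\Z(\alpha,y)=\rho\,\sqrt{2\pi/\beta}\;\Gamma(\alpha+1)^2\,\Gamma(\alpha+\tfrac32)^2\,\varphi_\Z(y)\,\delta_\Z(y)^{-\alpha}.$$

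When $y_{14}=0$, the range of $\rho$ can be found exactly. Put $\kappa:=\det y_-/(\det y_++\det y_-)\in(0,1)$. Then
$$\hat f(t)=\Bigl(1+\frac{t^2}{2\beta}+\kappa(1-\kappa)\frac{t^4}{4\beta^2}\Bigr)^{-\beta}.$$
By \eqref{eq:inv}, $\rho$ fills the interval $[M(4\beta),M(2\beta))$. In particular, \eqref{eq:GIK} fails for this model at every $\alpha\ge0$.

We take $\delta=3$, so that $\beta=2+n/2$ for a sample of size $n$. The table compares this range with the upper bound $M(\beta)$ of Lemma \ref{lem:small}, which holds for all $y$.
$$\begin{array}{c|c|c|c}
n&\beta&\text{range of }\rho\text{ when }y_{14}=0&M(\beta)\\ \hline
0&2&1.108\ \text{to}\ 1.253&1.772\\
25&14.5&1.013\ \text{to}\ 1.027&1.056\\
88&46&1.004\ \text{to}\ 1.008&1.017
\end{array}$$
For large $n$, the general upper bound on $\rho-1$ is thus about twice the largest error in this family.

\end{document}
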